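# Exact Reinitialization from a Single Trajectory: Linearly Parameterized Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we ask whether one trajectory of an unknown stochastic system can replace the ability to reinitialize it. The dynamics may be nonlinear, but it is linear in its unknown parameters, and the noise is Gaussian with unknown nonsingular covariance. We first show that any exact replacement must read data whose Gram matrix dominates that of its answers. Under an excitation condition, we then convert the trajectory, in finite random time, into transitions at adaptively chosen state-input pairs that have exactly the joint law of true reinitializations. Neither the input policy nor any bound on the parameters has to be known. If the empirical second moments of data and queries converge at a polynomial rate, the former to a nonsingular limit, the amount of data per answer is asymptotically optimal. Sampled Bellman inequalities can thus be generated with their exact distribution and no reinitialization.

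## I. Introduction

The linear programming (LP) approach to optimal control goes back to Manne [1]. It describes the optimal cost through Bellman inequalities, of which a finite sample is kept in practice [2]. For a stochastic system, every inequality contains an expectation over the next state. Model-free implementations [3], [4] estimate it by placing the system repeatedly at a chosen state-input pair. Such reinitialization, called a generative model in reinforcement learning, is seldom available on a physical plant. Waiting does not replace it, because a trajectory in a continuous state-space typically never visits a prescribed point.

Martinelli, Gargiani, Draskovic and Lygeros [5] propose a remedy for affine systems. They extend Willems' fundamental lemma [6] and synthesize a transition as a linear combination of recorded ones. They find that the combined noise has the correct mean and a rescaled covariance, and they leave statistical bounds open. Their calculation treats the coefficients of the combination as deterministic. On a single trajectory, however, the coefficients depend on the recorded states, and hence on the noise being combined. The same dependence biases least squares on adaptively collected data [7].

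Later work has sharpened the noise-free affine lemma [8] and given boundedness guarantees for the LPs of deterministic systems [9], [10]. The stochastic fundamental lemma of [11] is exact, but it uses recorded disturbances and their distribution. Gaussian behaviors [12] and artificial trajectories [13] give approximate predictions. In statistics, Hansen and Torgersen [14] determined when one Gaussian regression can reproduce another exactly, for designs that are fixed in advance. We are not aware of an exact method for a single trajectory of an unknown stochastic system with a continuous state, even in the affine case.

We build one from the recursion by which Keane and O'Brien [15] transform independent coins of unknown bias. That recursion needs the probability of a test outcome as a function of the parameter, which is unavailable when the input policy is unknown. We use instead one bounded martingale for each parameter value, driven by mixture likelihood ratios [16]. A decision is taken only when all these martingales agree, in the spirit of coupling from the past [17].

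For linearly parameterized systems with nondegenerate Gaussian noise, our results are as follows:

- In Section II, we define exact emulation of reinitialization and derive a pathwise lower bound on the data it needs. We also show that it is impossible if the noise may be any finite Gaussian mixture;
- In Section III, we draw exact transitions at arbitrary state-input pairs from any sufficiently exciting trajectory;
- In Section IV, we attain the lower bound asymptotically when second moments converge at a polynomial rate, and we apply the result to Bellman inequalities.

The results concern the amount of data. We make no claim on computational cost.

**Notation.** We write $\operatorname{Tr}$ for the trace, $\|\cdot\|$ for the Euclidean and Frobenius norms, $\preceq$ for the semidefinite order, and $a_+=\max\{a,0\}$. A *window* $J$ is a finite interval of integer times. The letter $C$ denotes a finite positive quantity that may change from line to line.

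## II. Reinitialization of Stochastic Systems

In this section, we state what it means to replace reinitialization exactly, and what any replacement must cost.

### A. Dynamics and Excitation

Consider the dynamics
$$
x_{t+1}=\Theta z_t+\psi_t,\qquad z_t=\phi(x_t,u_t)\in\mathbb R^p, \tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, a fixed initial state and a known measurable map $\phi$. The noise $\psi_t\sim\mathcal N(0,\Sigma)$ is independent of $x_0,u_0,\dots,x_t,u_t$. The unknown parameter $\theta=(\Theta,\Sigma)$ ranges over
$$
\mathcal P=\mathbb R^{n\times p}\times\{\Sigma\succ0\}.
$$
Affine systems correspond to $\phi=(x,u,1)$ and $\Theta=[A\ \ B\ \ c]$. The inputs come from an arbitrary causal policy, possibly randomized and history-dependent. We write $\mathbb P_\theta$ for the resulting law.

For a window $J$, set
$$
G_J=\sum_{t\in J}z_tz_t^\top,\qquad \kappa_J=\min\{|J|,\lambda_{\min}(G_J)\}.
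$$
Let $G_t=G_{[0,t)}$ and $\xi_t=\log(3+t+\operatorname{Tr}G_t)$.

**Definition 1 (Excitation).** The trajectory is *exciting* if $\kappa_{[0,t)}/\xi_t\to\infty$ almost surely. A sequence of regressors is *regular with limit* $\Gamma$ if, for some $\eta>0$, its Gram matrices satisfy $G_t=t\Gamma+O(t^{1-\eta})$ almost surely.

Excitation is a variant of the Lai–Wei condition for consistency of least squares [18]. It allows polynomially growing states and decaying exploration, but not exponentially growing regressors. Regularity with $\Gamma\succ0$ implies excitation.

For example, take an affine system with $u=Fx+v$, where $A+BF$ is Schur and $v$ is nondegenerate white Gaussian noise. Then $(x_t,u_t)$ is a stable nondegenerate Gaussian autoregression, so the trajectory is regular with $\Gamma\succ0$ and any $\eta<1/2$.

### B. Exact Emulators

A *user* submits queries $(\tilde x_k,\tilde u_k)$, $k=1,2,\dots$, which may depend on earlier answers and on private randomness. With reinitialization, the answers would be
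$$
\tilde x_k^+=\Theta\tilde z_k+\tilde\psi_k,\qquad \tilde z_k=\phi(\tilde x_k,\tilde u_k),
$$
with fresh noise $\tilde\psi_k\sim\mathcal N(0,\Sigma)$. Let $\mathbb Q_\theta$ be the law of this experiment. The *transcript* $\mathcal T_k$ lists the first $k$ queries and answers.

An *emulator* knows $\phi$, reads the trajectory in order and has its own random numbers. It answers the $k$-th query after reading $\tau_k\le\infty$ transitions. The user sees the answers, but not the trajectory or the times $\tau_k$.

**Definition 2 (Exactness).** An emulator is *exact* if
$$
\mathbb P_\theta(\tau_k<\infty,\ \mathcal T_k\in E)\le\mathbb Q_\theta(\mathcal T_k\in E) \tag{2}
$$
for every $\theta\in\mathcal P$, policy, user, index $k$ and measurable set $E$.

An exact emulator may stall on uninformative data. If $\tau_k<\infty$ almost surely, both sides of (2) are probability measures, so equality holds. Note that the left side averages over the trajectory as well as over the random numbers.

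### C. Necessary Conditions

The next result shows that every exact emulator, however nonlinear, returns linear combinations of the recorded transitions, as in the fundamental lemma.

**Proposition 1.** *Consider an exact emulator. Let $\mathcal D$ have columns $(z_t,x_{t+1})$, $t<\tau_k$, and let $\tilde{\mathcal D}$ have columns $(\tilde z_i,\tilde x_i^+)$, $i\le k$. Almost surely on $\{\tau_k<\infty\}$,*
$$
k\le\tau_k,\qquad \tilde{\mathcal D}\tilde{\mathcal D}^\top\preceq\mathcal D\mathcal D^\top. \tag{3}
$$
*In particular, $\tilde{\mathcal D}=\mathcal D\mathcal A$ for a matrix $\mathcal A$ of operator norm at most one.*

*Proof.* Fix $\Theta$ and a unit vector $a\in\mathbb R^n$. For $r>-1$, let $\theta(r)=(\Theta,(I+raa^\top)^{-1})$. Put $v=(-\Theta^\top a,a)$, $e=\|\mathcal D^\top v\|^2$ and $\tilde e=\|\tilde{\mathcal D}^\top v\|^2$. The likelihood ratios of $\theta(r)$ to $\theta(0)$, for the data read and for a true transcript, are
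$$
(1+r)^{\tau_k/2}\exp(-re/2),\qquad (1+r)^{k/2}\exp(-r\tilde e/2).
$$
The reciprocal of the second has mean one under $\mathbb Q_{\theta(r)}$. Applying (2) at $\theta(r)$ and changing measure gives
$$
\mathbb E_{\theta(0)}\Big[(1+r)^{(\tau_k-k)/2}\exp\big(r(\tilde e-e)/2\big);\ \tau_k<\infty\Big]\le1.
$$
By Fatou's lemma, the limits $r\downarrow-1$ and $r\to\infty$ give $k\le\tau_k$ and $\tilde e\le e$ almost surely on $\{\tau_k<\infty\}$. All laws $\mathbb P_\theta$ are equivalent up to any finite time, so these inequalities hold under every parameter. A countable dense set of pairs $(a,\Theta)$ yields (3). Finally, take $\mathcal A=\mathcal D^\dagger\tilde{\mathcal D}$, with $\dagger$ the pseudoinverse. ∎

The proof uses only one policy, so knowing the policy does not help. If the values of $\phi$ span $\mathbb R^p$, then (3) shows that $\kappa_{[0,t)}\to\infty$ is necessary for answering every user. Definition 1 exceeds this requirement only by the logarithmic factor $\xi_t$.

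Some restriction on the noise law is also unavoidable.

**Proposition 2.** *Let $\phi=(x,u,1)$ with $m\ge1$, and let the inputs be independent standard Gaussian vectors. Suppose that (2) holds for every $\Theta$ and every noise law that is a finite mixture of nondegenerate Gaussians. Then a fixed first query is almost surely never answered.*

*Proof.* Suppose that the query $\tilde z$ is answered at time $d$ with positive probability. We may postpone the answer so that $d\ge1$. Let $\mathsf K(\chi,dy)$ be the probability of answering in $dy$ at that time, given the record $\chi=(u_0,x_1,\dots,x_d,u_d)$.

The measure $d\chi\,\mathsf K(\chi,dy)$ is nonzero, and its support contains a point $(\chi^\circ,y^\circ)$ with $z_t^\circ\ne\tilde z$ for all $t<d$. For a generic $\Theta$, the vector $y^\circ-\Theta\tilde z$ therefore differs from all the vectors $w_t=x_{t+1}^\circ-\Theta z_t^\circ$.

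Take this $\Theta$, and let the noise be the uniform mixture of the laws $\mathcal N(w_t,\sigma^2I)$. The $\epsilon$-ball around $(\chi^\circ,y^\circ)$ has mass $m_\epsilon>0$. For small $\epsilon$ and $\sigma\le1$, the answer falls within $\epsilon$ of $y^\circ$ with probability at least $C^{-1}m_\epsilon e^{-C\epsilon^2/\sigma^2}$. A true transition does so with probability at most $Ce^{-1/(C\sigma^2)}$. Here $C$ depends on neither $\epsilon$ nor $\sigma$. Fixing a small $\epsilon$ and letting $\sigma\to0$ contradicts (2). ∎

## III. Synthesis of Exact Transitions from Data

The procedures below start at a stopping time and read the trajectory from there on. We call a procedure *exact* for a family of laws indexed by $\theta$ if the following holds for every $\theta$ and policy: given the past, the sub-probability law of its result is dominated by the law with index $\theta$.

For the analysis, we may let a fictitious helper who knows $\theta$ take over when a procedure stalls. The helper supplies the missing probability and all later answers. In proving exactness, we may therefore argue as if every exact subroutine stopped.

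### A. Mixture Likelihood Ratios

Let $L_J(\theta)$ be the product over $t\in J$ of the $\mathcal N(\Theta z_t,\Sigma)$ densities at $x_{t+1}$. Let $\nu$ be the law on $\mathcal P$ under which $\Theta$ is standard Gaussian and $\Sigma^{-1}$ is an independent standard Wishart matrix with $n$ degrees of freedom. It has a positive continuous density. Define
$$
\Lambda_J(\theta)=\frac{\int L_J(\theta')\,\nu(d\theta')}{L_J(\theta)}.
$$
This ratio is finite, positive, and continuous in $\theta$ and in the responses. For a fixed $t_0$ and any policy, $\Lambda_{[t_0,t)}(\theta)$ is a $\mathbb P_\theta$-martingale in $t$.

In the analysis, $\theta_0=(\Theta_0,\Sigma_0)$ denotes the true parameter. Let $\mu_i$ be the eigenvalues of $\Sigma_0^{1/2}\Sigma^{-1}\Sigma_0^{1/2}$, put $D=\Theta-\Theta_0$, and set
$$
K=\tfrac12\sum_i(\mu_i-1-\log\mu_i),\qquad \Delta(\theta)=K+\tfrac12\|\Sigma^{-1/2}D\|^2.
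$$
The function $\Delta$ is bounded away from zero outside every neighborhood of $\theta_0$. We also use
$$
\omega(\theta)=1+\operatorname{Tr}\Sigma^{-1}+\log\det(I+\Sigma)+\|\Sigma^{-1/2}\Theta\|^2.
$$
The behavior of $\mu-1-\log\mu$ near $0$, $1$ and $\infty$ gives
$$
\omega\le C(1+\Delta),\qquad \|\Sigma^{-1}-\Sigma_0^{-1}\|\le C(\sqrt K+K), \tag{4}
$$
with $C$ depending only on $\theta_0$.

Let $S=\sum_{t\in J}\psi_tz_t^\top$ and $V=\sum_{t\in J}(\psi_t\psi_t^\top-\Sigma_0)$. Expanding the Gaussian densities yields
$$
\begin{aligned}
\log\frac{L_J(\theta_0)}{L_J(\theta)}={}&|J|K+\tfrac12\|\Sigma^{-1/2}DG_J^{1/2}\|^2\\
&+\tfrac12\operatorname{Tr}\big((\Sigma^{-1}-\Sigma_0^{-1})V\big)-\operatorname{Tr}(\Sigma^{-1}DS^\top).
\end{aligned} \tag{5}
$$

**Lemma 1.** *Under any policy, there is almost surely a finite $C$ such that*
$$
\log\Lambda_J(\theta)\ge\tfrac12\kappa_J\Delta(\theta)-C\xi_t
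$$
*for all $\theta\in\mathcal P$, all $t$, and all windows $J\subseteq[0,t)$ with $\kappa_J\ge C\xi_t$.*

*Proof.* We use the self-normalized bound [19, Theorem 1]. For conditionally $\mathcal N(0,\sigma^2)$ scalars $e_t$ and predictable vectors $z_t$, it states that, with probability at least $1-\beta$,
$$
\Big\|(I+G_J)^{-1/2}\sum_{t\in J}e_tz_t\Big\|^2\le\sigma^2\big(\log\det(I+G_J)+2\log(1/\beta)\big)
$$
for all windows with a given start $t_0$. Apply it to each noise coordinate and each $t_0$, with $\beta=\epsilon/(t_0+1)^2$. Apply Bernstein's inequality to the entries of $V$ on each window $[t_0,t)$, with failure probability $\epsilon/(t+1)^3$. A union bound and $\epsilon\downarrow0$ show that, almost surely,
$$
\|S(I+G_J)^{-1/2}\|^2\le C\xi_t,\qquad \|V\|\le C\big(\sqrt{|J|\xi_t}+\xi_t\big) \tag{6}
$$
for all $t$ and all $J\subseteq[0,t)$.

Assume $\kappa_J\ge\xi_t$, so that $I+G_J\preceq2G_J$ and $\xi_t\le|J|$. By (4), (6) and Young's inequality, the last two terms of (5) are bounded in absolute value by
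$$
\tfrac14|J|K+C\xi_t(1+K)\quad\text{and}\quad\tfrac14\|\Sigma^{-1/2}DG_J^{1/2}\|^2+C\xi_t(1+K),
$$
respectively. Once $\kappa_J/\xi_t$ exceeds a suitable $C$, the right side of (5) is thus at least $\frac12\kappa_J\Delta-C\xi_t$.

It remains to show that $\log\Lambda_J(\theta_0)\ge-C\xi_t$. Fix a small $r_0>0$. On the ball $\|\theta-\theta_0\|\le r_0e^{-\xi_t}$, the right side of (5) is at most $C$, because $|J|$, $\operatorname{Tr}G_J$, $\|S\|$ and $\|V\|$ are at most $Ce^{\xi_t}$. The ball has $\nu$-measure at least $e^{-C\xi_t}$. Restricting the integral in $\Lambda_J(\theta_0)$ to it concludes the proof. ∎

### B. Coins with a Parameter-Dependent Bias

A Bernoulli variable with mean $f(\theta_0)$ cannot be drawn by evaluating $f$, since $\theta_0$ is never known. We may, however, replace $f$ by a data-dependent function, provided that its value at each $\theta$ evolves as a $\mathbb P_\theta$-martingale. The next lemma uses this freedom to raise a function to one wherever the data have discredited $\theta$.

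**Lemma 2.** *Let $g:\mathcal P\to[0,1]$ be continuous and known at a stopping time $t_0$. There are continuous functions $M_t:\mathcal P\to[0,1]$, $t\ge t_0$, determined by $g$ and the data up to time $t$, such that*

*(i) $M_{t_0}=g$, and $M_t(\theta)$ is a $\mathbb P_\theta$-martingale for every $\theta$ and every policy;*

*(ii) $M_t(\theta)=1$ whenever $g(\theta)=1$ or $g(\theta)\Lambda_{[t_0,t)}(\theta)\ge1$.*

*Proof.* Let $\lambda=\Lambda_{[t_0,t+1)}/\Lambda_{[t_0,t)}$, and let $\mathbb E_t$ integrate $x_{t+1}$ against $\mathcal N(\Theta z_t,\Sigma)$. This operation does not involve the policy, and $\mathbb E_t\lambda=1$. Define, pointwise in $\theta$,
$$
M_{t+1}=1-a\,(1-M_t\lambda)_+,\qquad a=\frac{1-M_t}{\mathbb E_t(1-M_t\lambda)_+},
$$
with $a=0$ if $M_t=1$. Jensen's inequality gives $a\in[0,1]$, and $\mathbb E_tM_{t+1}=M_t$. The value one is absorbing, and $M_{t+1}\ge\min\{1,M_t\lambda\}$. By induction, $M_t\ge\min\{1,g\Lambda_{[t_0,t)}\}$, which proves (ii).

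The denominator of $a$ is continuous in $\theta$, because Gaussian laws are continuous in total variation. Hence $M_{t+1}$ is continuous where the denominator is positive. Where it vanishes, $M_t=1$ and $\lambda=1$ for every $x_{t+1}$. The factor $(1-M_t\lambda)_+$ is then zero, and continuity follows because $a$ is bounded. ∎

Call a continuous function $f:\mathcal P\to(0,1)$ *admissible* if $\min\{f,1-f\}\ge e^{-C\omega}$ for some $C$. This plays the role of the polynomial bound in [15].

**Proposition 3.** *For every admissible $f$, there is an exact procedure for the Bernoulli law with mean $f(\theta)$. It stops almost surely if the trajectory is exciting.*

*Proof.* Fix $\delta\in(0,1/4]$, and put $\epsilon_1=1-3\delta$ and $\epsilon_0=\delta/2$. The procedure runs in stages. A stage that starts at time $t_0$ with the function $f$ sets
$$
g_1=\min\Big\{1,\frac f{1-2\delta}\Big\},\qquad g_0=\min\Big\{1,\frac{1-f}\delta\Big\}.
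$$
It runs the martingales $M^1,M^0$ of Lemma 2 from $g_1,g_0$, and tracks
$$
f^*=f+\epsilon_1(M^1-g_1)-\epsilon_0(M^0-g_0).
$$
At all times,
$$
f^*-\epsilon_1M^1\ge\delta f,\qquad 1-f^*-\epsilon_0M^0\ge\delta(1-f). \tag{7}
$$
Indeed, the first left side is at least $f-\epsilon_1g_1-\epsilon_0(1-g_0)$. If $g_0=1$, this is at least $\delta f$. Otherwise $f>1-\delta$, and it is at least $3\delta/2$. The second left side is at least $1-f-\epsilon_0g_0-\epsilon_1(1-g_1)$. If $g_1=1$, this is at least $(1-f)/2$. Otherwise $\epsilon_1(1-g_1)\le1-2\delta-f$, and it is at least $3\delta/2$.

The stage ends at the first time $t$ at which, for some $i\in\{0,1\}$,
$$
g_i\,\Lambda_{[t_0,t)}\ge1\quad\text{on the set }\{g_i<1\}. \tag{8}
$$
Ties are resolved in favor of $i=1$. By continuity, (8) can be checked on a countable dense set, so it defines a stopping time. At that time $M^i\equiv1$ on $\mathcal P$. With probability $\epsilon_i$, the procedure returns the bit $i$. Otherwise, it starts a new stage with
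$$
f'=\frac{f^*-i\,\epsilon_i}{1-\epsilon_i}.
$$
By (7), $f'\ge\delta f$ and $1-f'\ge\delta(1-f)$, so $f'$ is admissible.

*Exactness.* Fix $\theta$. Let $X_r$ be the returned bit if one of the first $r$ stages has returned. Otherwise, let it be the value at $\theta$ of the function passed to stage $r+1$. If a stage never ends, freeze the sequence at the limit of $f^*(\theta)$.

By optional stopping, the final value of $f^*(\theta)$ in a stage has conditional mean $f(\theta)$. Moreover, $f^*=i\,\epsilon_i+(1-\epsilon_i)f'$. Hence $X_r$ is a $\mathbb P_\theta$-martingale in $[0,1]$, and its limit is the returned bit whenever there is one. The bits $1$ and $0$ are therefore returned with probabilities at most $f(\theta)$ and $1-f(\theta)$, for the initial $f$.

*Termination.* In each stage, $f(\theta_0)>1-2\delta$ or $f(\theta_0)<1-\delta$. Hence one of the functions $g_i$ equals one in a neighborhood of $\theta_0$, and $\Delta$ is bounded away from zero on $\{g_i<1\}$. Excitation gives $\kappa_{[t_0,t)}/\xi_t\to\infty$. By Lemma 1, admissibility and (4), for large $t$,
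$$
\log\big(g_i\Lambda_{[t_0,t)}\big)\ge\tfrac12\kappa_{[t_0,t)}\Delta-C\xi_t-C(1+\Delta).
$$
The right side eventually becomes nonnegative on all of $\{g_i<1\}$, so the stage ends. Each stage returns with probability at least $\delta/2$, so there are finitely many stages. ∎

### C. From Coins to Transitions

**Proposition 4.** *Let $\zeta_1,\dots,\zeta_N\in\mathbb R^p$ be known at a stopping time. There is an exact procedure for the law of independent responses $y_i\sim\mathcal N(\Theta\zeta_i,\Sigma)$. It stops almost surely if the trajectory is exciting.*

*Proof.* Let $h_\theta$ be the desired density of $y=(y_1,\dots,y_N)$. Choose any guess $\hat\theta\in\mathcal P$ from the past and any $\delta\in(0,1/4]$. Draw $y\sim h_{\hat\theta}$, and accept it according to a coin from Proposition 3, run with this $\delta$ and with
$$
f(\theta)=(1-\delta^2)\min\{1,h_\theta(y)/h_{\hat\theta}(y)\}. \tag{9}
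$$
For fixed $y$ we have $-\log h_\theta(y)\le C\omega(\theta)$, so $f$ is admissible. This step contributes the density $(1-\delta^2)\min\{h_\theta,h_{\hat\theta}\}$. The missing part of $h_\theta$ is $w_\theta h_\theta$, where
$$
w_\theta=1-(1-\delta^2)\min\{1,h_{\hat\theta}/h_\theta\}\in[\delta^2,1].
$$

If $y$ is rejected, we sample from the normalized missing part. Let $\bar h$ be the density proportional to $(1+\|y\|^2)^{-nN}$. If $r$ is the squared Mahalanobis distance of $y$ from the mean of $h_\theta$, then $1+\|y\|^2\le C(1+\|\Theta\|^2+\|\Sigma\|)(1+r)$. Consequently,
$$
h_\theta/\bar h\le\mathcal E(\theta):=C(\det\Sigma)^{-N/2}\big(1+\|\Theta\|^2+\|\Sigma\|\big)^{nN},
$$
with a known $C$ that depends only on $n$ and the regressors. Also $\log\mathcal E\le C\omega$, since $\|\Theta\|^2\le\|\Sigma\|\,\|\Sigma^{-1/2}\Theta\|^2$.

Repeatedly draw $y\sim\bar h$, and accept it according to a coin with the admissible bias
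$$
\theta\mapsto\frac{w_\theta(y)h_\theta(y)}{2\mathcal E(\theta)\bar h(y)}.
$$
Every trial succeeds with the same positive probability, and the accepted value has density proportional to $w_\theta h_\theta$. The two steps together give $h_\theta$. ∎

## IV. Exact Reinitialization at the Optimal Rate

Proposition 4 already gives an exact emulator, but it may spend many transitions on each answer. We now use it only to bring a long piece of trajectory to a Gram matrix fixed in advance. Stopping at a prescribed level of information is a classical device for scalar autoregressions [20]. The next lemma shows that, once a prescribed matrix is hit exactly, a random rotation removes the dependence between regressors and noise.

**Lemma 3.** *Let $Z\in\mathbb R^{p\times d}$ and $\Psi\in\mathbb R^{n\times d}$ have columns $z_i$ and $\psi_i$. Assume that $\psi_i\sim\mathcal N(0,\Sigma)$ given $z_1,\psi_1,\dots,\psi_{i-1},z_i$, and that $ZZ^\top=Z_0Z_0^\top$ for a deterministic $Z_0\in\mathbb R^{p\times d}$. Given $(Z,\Psi)$, draw $O$ uniformly among the orthogonal matrices with $ZO=Z_0$. Then the columns of $\Psi O$ are independent $\mathcal N(0,\Sigma)$ vectors.*

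*Proof.* We may assume $\Sigma=I$. For $U\in\mathbb R^{n\times p}$ and symmetric $R\prec I$, the conditional mean of $\exp(\psi_i^\top Uz_i+\frac12\psi_i^\top R\psi_i)$ is
$$
\det(I-R)^{-1/2}\exp\big(\tfrac12z_i^\top U^\top(I-R)^{-1}Uz_i\big).
$$
Dividing each exponential by its conditional mean and multiplying over $i$ gives a martingale of mean one. The product of all $d$ conditional means depends on $Z$ only through $ZZ^\top$, so it is deterministic. Hence $(\Psi Z^\top,\Psi\Psi^\top)$ has the same moment generating function, and the same law, as under the fixed design $Z_0$.

Put $\Psi'=\Psi O$. Then $(\Psi'Z_0^\top,\Psi'\Psi'^\top)=(\Psi Z^\top,\Psi\Psi^\top)$. This pair identifies the orbit of $\Psi'$ under right multiplication by the compact group of orthogonal matrices that fix $Z_0$. The law of $\Psi'$ and the standard Gaussian law are both invariant under this group, and they induce the same law on orbits. They therefore coincide. ∎

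With a fixed design, we can use the linear combinations of [5, Lemma 1], with orthonormal coefficient vectors. What follows is a sequential form of the sufficiency argument in [14].

**Lemma 4.** *Let $Y=\Theta Z+\Psi$, where $Z\in\mathbb R^{p\times d}$ is deterministic and $\Psi$ has independent $\mathcal N(0,\Sigma)$ columns. Adaptive queries can be answered from $(Z,Y)$, with the law of true reinitializations, as long as*
$$
k\le d-p,\qquad \sum_{i\le k}\tilde z_i\tilde z_i^\top\prec ZZ^\top. \tag{10}
$$

*Proof.* We construct orthonormal vectors $\alpha_k$ with $Z\alpha_k=\tilde z_k$, and answer $Y\alpha_k$. Let $P$ project onto the orthogonal complement of $\alpha_1,\dots,\alpha_{k-1}$. By (10), $ZPZ^\top\succ\tilde z_k\tilde z_k^\top$. Hence
$$
\beta=PZ^\top(ZPZ^\top)^{-1}\tilde z_k
$$
satisfies $Z\beta=\tilde z_k$ and $\|\beta\|<1$. The range of $P$ has dimension larger than $p$, so it contains a unit vector $\beta_0\in\ker Z$, which is orthogonal to $\beta$. Set $\alpha_k=\beta+(1-\|\beta\|^2)^{1/2}\beta_0$.

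Suppose inductively that, given the earlier answers and the user's randomness, $\Psi P$ is distributed as an independent copy of $\Psi$ times $P$. Under this conditioning $\alpha_k$ is fixed. Thus $\Psi\alpha_k$ has law $\mathcal N(0,\Sigma)$ and is independent of $\Psi(P-\alpha_k\alpha_k^\top)$. This proves the claim and continues the induction. ∎

**Theorem 1 (Exact reinitialization from one trajectory).** *Consider (1) with known $\phi$ and unknown $\theta\in\mathcal P$. There is an exact emulator, depending only on $\phi$, with the following properties.*

*(i) If the trajectory is exciting, then for every user all times $\tau_k$ are almost surely finite, and the transcript has law $\mathbb Q_\theta$.*

*(ii) Suppose that the trajectory is regular with limit $\Gamma\succ0$, and that the queries $\tilde z_k$ are regular under $\mathbb Q_\theta$ with limit $\tilde\Gamma$. Then, almost surely,*
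$$
\lim_{k\to\infty}\frac{\tau_k}k=\rho:=\max\{1,\lambda_{\max}(\Gamma^{-1}\tilde\Gamma)\}.
$$

*(iii) Under the assumptions of (ii), every exact emulator satisfies $\liminf_k\tau_k/k\ge\rho$ almost surely.*

*Proof.* Put $b_j=\lceil e^{\sqrt j}\rceil$ and $T_j=b_1+\dots+b_j$. The emulator works in rounds. Round $j$ starts at the time $t_j$, which is the later of $T_j$ and the end of the previous round. It fixes
$$
H_j=jI+(b_j/t_j)\,G_{t_j}
$$
and performs four steps.

1. *Collect.* Take at most $b_j$ consecutive transitions. Stop before any transition whose regressor would make their Gram matrix violate $G_J\preceq H_j$. Let $J$ be the collected window.
2. *Complete.* Let $\zeta_1,\dots,\zeta_N$ be the $N=b_j+p-|J|$ columns of $[(H_j-G_J)^{1/2}\ \ 0]$. Draw responses at these regressors by Proposition 4, with $\delta=1/(4j^2)$. As guess, take the first point $\hat\theta$ of a fixed dense sequence with $\Lambda_{[0,t_j)}(\hat\theta)<2$. It exists because $\int\Lambda_{[0,t_j)}^{-1}\,d\nu=1$.
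3. *Rotate.* Let $Z$ and $Y$ contain the $b_j+p$ regressors and responses, so that $ZZ^\top=H_j$. Draw $O$ as in Lemma 3, with $Z_0=[H_j^{1/2}\ \ 0]$.
4. *Answer.* Apply Lemma 4 to $(Z_0,YO)$. Pass the first query that violates (10) to the next round, and discard this dataset.

**(i)** Condition on everything that precedes round $j$. Then $Z_0$ is fixed. In Step 1, the decision to take a transition is made before its noise is drawn. By Proposition 4, the responses in Step 2 also have fresh noise. Lemma 3 therefore shows that $(Z_0,YO)$ satisfies the assumptions of Lemma 4.

Whether a query is answered in this round depends only on the queries so far. Hence each answer has the law $\mathcal N(\Theta\tilde z_k,\Sigma)$ given the preceding transcript and the query. This proves exactness.

Under excitation every round is finite. A pending query $\tilde z$ is answered at the latest when a round with $j>\|\tilde z\|^2$ opens. Thus all $\tau_k$ are finite, and equality holds in (2).

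**(iii)** There is nothing to prove on the event that some $\tau_k$ is infinite. On its complement, (2) shows that the queries are almost surely regular. Proposition 1 gives $\tau_k\ge k$ and
$$
\tau_k\Gamma+o(\tau_k)\succeq k\tilde\Gamma+o(k),
$$
which imply the claim.

**(ii)** Denote the true parameter by $\theta_0$, and take a common exponent $\eta\in(0,1)$ in the two regularity assumptions. Constants may depend on the realization, but not on $j$ or on the variable $\theta$. Since $t_j\ge b_j\ge e^{\sqrt j}$, every power of $j$ is negligible against every positive power of $t_j$.

*The completion is small.* Regularity gives
$$
H_j=b_j\Gamma+O(t_j^{1-\eta}),\qquad G_{J'}=|J'|\Gamma+O(t_j^{1-\eta}) \tag{11}
$$
for all windows $J'\subseteq[0,3t_j)$. Step 1 thus collects $b_j-O(t_j^{1-\eta})$ transitions, and
$$
s_j:=N+\sum_i\|\zeta_i\|^2=O(t_j^{1-\eta}).
$$
Lemma 1 gives $\Delta(\hat\theta)=O(t_j^{-1}\log t_j)$, so $s_j\Delta(\hat\theta)=O(t_j^{-\eta/2})$. The relative entropy of $h_{\theta_0}$ with respect to $h_{\hat\theta}$ is at most $s_j\Delta(\hat\theta)$. By Pinsker's inequality, their total variation distance is $v_j=O(t_j^{-\eta/4})$.

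*The first proposal is eventually accepted in one stage.* Let $y$ be the first proposal in Step 2. Form $S$ and $V$ as in (5), from the regressors $\zeta_i$ and the residuals $y_i-\Theta_0\zeta_i$. Call the round *good* if $\|S\|+\|V\|\le j\sqrt{s_j}$ and the first stage of the coin (9) returns $1$. Given the past at the start of Step 2, there are three ways to fail.

- The norm bound fails. Under $h_{\theta_0}$ we have $\mathbb E(\|S\|+\|V\|)^2\le Cs_j$, so the probability is at most $Cj^{-2}+v_j$.
- The stage ends with $i=0$. This forces $M^0(\theta_0)=1$, so the probability is at most $\mathbb E\,g_0(\theta_0)\le(\delta^2+v_j)/\delta$.
- The stage ends with $i=1$ but does not return. The probability is at most $3\delta$.

These bounds are almost surely summable in $j$. By the conditional Borel–Cantelli lemma, all but finitely many rounds are good.

*Good rounds are fast.* In a good round, (4) and (5) give, for every $\theta$,
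$$
\Big|\log\frac{h_{\theta_0}(y)}{h_\theta(y)}\Big|\le Cj\Big(\sqrt{s_j\Delta(\theta)}+s_j\Delta(\theta)\Big). \tag{12}
$$
At $\theta=\hat\theta$, the right side is at most $\delta/2$ for large $j$. Let $R(\theta)=\log(h_{\hat\theta}(y)/h_\theta(y))$. If $g_1(\theta)<1$, then (9) implies $R(\theta)>\delta$ and $g_1(\theta)\ge e^{-R(\theta)}$. For such $\theta$, the quantity $R(\theta)$ is at most twice the right side of (12). It follows that
$$
s_j\Delta(\theta)\ge j^{-6}/C,\qquad R(\theta)\le Cj^4s_j\Delta(\theta).
$$
By Lemma 1, condition (8) holds for $i=1$ as soon as the window $J'\subseteq[0,3t_j)$ of the stage satisfies $\kappa_{J'}\ge Cj^6s_j\log t_j$. By (11), this happens within $\lceil t_j^{1-\eta/2}\rceil$ steps for large $j$.

*Counting time.* Since $b_j\le b_{j+1}$, for all large $j$ we have
$$
t_{j+1}-T_{j+1}\le t_j-T_j+\lceil t_j^{1-\eta/2}\rceil.
$$
Summing gives $0\le t_j-T_j\le C+2j\,t_j^{1-\eta/2}=o(t_j)$. Hence $t_j/T_j\to1$.

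*Counting answers.* Since $T_j\le jb_j$, we have $T_j^{1-\eta}=o(b_j)$, and so $H_j=b_j\Gamma+o(b_j)$. At most $T_{j-1}$ queries precede round $j$. The next $k'\le b_j$ queries therefore have Gram matrix $k'\tilde\Gamma+o(b_j)$. As $\tilde\Gamma\preceq\rho\Gamma$, condition (10) allows at least $(1-o(1))b_j/\rho$ answers in round $j$.

If query $k$ is answered in round $j$, we conclude that $k\ge(1-o(1))T_{j-1}/\rho$ and $\tau_k\le t_{j+1}$. Since $T_{j+1}/T_{j-1}\to1$, this gives $\limsup_k\tau_k/k\le\rho$. Together with (iii), it proves (ii). ∎

A user who feeds each answer back as the next state obtains an exact closed-loop trajectory under any causal controller. In this sense, Theorem 1 is a stochastic counterpart of the fundamental lemma that requires no disturbance measurements. For the LP approach, it has the following consequence.

**Corollary 1.** *Let $\ell$ be a known stage-cost, let $\gamma\in(0,1)$, and let $q$ range over a finite-dimensional space of measurable functions. Draw $N$ independent triples $(x^i,u^i,w^i)$ from a fixed distribution with $\mathbb E\|\phi(x,u)\|^4<\infty$. Submit each pair $(x^i,u^i)$ to the emulator $r$ times, and use the answers $\tilde x^+_{il}$ to form the relaxed Bellman inequalities of [4], [5],*
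$$
q(x^i,u^i)\le\ell(x^i,u^i)+\frac\gamma r\sum_{l=1}^rq(\tilde x_{il}^+,w^i),\qquad i=1,\dots,N.
$$

*(i) If the trajectory is exciting, these constraints have the same joint law as those obtained from $Nr$ reinitializations.*

*(ii) If it is regular with limit $\Gamma\succ0$, they almost surely require $(\rho+o(1))Nr$ transitions as $N\to\infty$ with $r$ fixed, where $\tilde\Gamma=\mathbb E[\phi\phi^\top]$.*

*(iii) Let the system be affine with $(A,B)$ controllable. Apply $u=Fx+v$, with $A+BF$ Schur and white noise $v\sim\mathcal N(0,\sigma^2I)$. Then $\rho=1+O(\sigma^{-2})$ as $\sigma\to\infty$.*

*Proof.* The queries are regular by the law of the iterated logarithm, so (i) and (ii) follow from Theorem 1. In (iii), the stationary mean $\bar s$ of $s=(x,u)$ does not depend on $\sigma$. By controllability, the stationary covariance $\Pi_\sigma$ dominates $\sigma^2\Pi$ for a fixed $\Pi\succ0$. Taking the expectation over the query distribution,
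$$
1\le\rho\le\operatorname{Tr}(\Gamma^{-1}\tilde\Gamma)=1+\mathbb E\|\Pi_\sigma^{-1/2}(s-\bar s)\|^2=1+O(\sigma^{-2}).\qquad∎
$$

Every distributional statement about the reinitialized LP thus carries over unchanged, including unbiasedness of its coefficients, the probability that it is bounded, and finite-sample error bounds. In contrast with [5], the argument does not rely on the optimal policy being insensitive to the noise covariance. The cost and the basis functions need not be quadratic, and the dynamics need not be affine. In exchange, the noise must be Gaussian and the length of the experiment is random.

## V. Conclusion

For linearly parameterized systems with nondegenerate Gaussian noise, one exciting trajectory can replace reinitialization exactly, whatever policy produced it. For regular data and queries, the optimal cost is $\max\{1,\lambda_{\max}(\Gamma^{-1}\tilde\Gamma)\}$ observed transitions per answer. For controllable affine systems under stabilizing feedback, this cost approaches one as the exploration grows.

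The stopping rule (8) is a global condition on the parameter space, and our bounds on $\tau_k$ are asymptotic. Efficient implementations, bounds on the expected waiting time and partially observed states remain open.
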